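# The most entangled bipartition of a random Gaussian state

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random quantum covariance matrix (RQCM) on $n$ modes is a GOE matrix, shifted until it satisfies the uncertainty relation. We take the entries to have variance $\sigma^2/2n$, with $\sigma>0$ fixed. A bipartition of the modes chosen in advance is then known to be PPT up to vanishing noise. We ask how much entanglement can be found if the bipartition is chosen after the state. We prove that the largest logarithmic negativity, divided by $n^{1/6}$, converges in probability to an explicit positive constant. For any deterministic family of $e^{hn+o(n)}$ bipartitions the limit is $C_*\,c(\sigma)\,h^{5/6}$, whatever the geometry of the family. Here $c(\sigma)$ is algebraic, and $C_*\approx0.447$ is given by elliptic integrals. We also find the number of modes that carry this entanglement and, on the exponential scale, the number of bipartitions reaching each intermediate level.

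**Keywords.** Gaussian states, logarithmic negativity, random matrices, large deviations, random energy model.

**Mathematics Subject Classification.** 81P40, 60B20, 60F10.

**Contents.** 1. Introduction. 2. Bipartitions and their negativity. 3. Gaussian random matrices. 4. The spectral edge under a tilted measure. 5. Large deviations for one bipartition. 6. Entanglement across the best bipartition.

## 1. Introduction

Random matrices have become a standard way of asking what entanglement looks like in a typical quantum system [HLW06, ASY14]. In most results of this kind, the division into two parties is prescribed. A system of $n$ optical modes has no preferred division. Its modes can be shared between two laboratories in exponentially many ways, and someone who knows the state can pick the best one.

We study this choice for the mixed Gaussian states introduced by Leppäjärvi, Nechita and Sengupta [LNS24], in the normalization that they use for large $n$.

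**Definition.** Fix $\sigma>0$. Let $G$ be a $2n\times2n$ GOE matrix whose off-diagonal entries have variance $\sigma^2/2n$, and let $J_{2n}=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]^{\oplus n}$. The ensemble $\mathrm{RQCM}(2n,\sigma/\sqrt{2n})$ is the law of
$$S=G+\lambda_{\max}(\mathrm iJ_{2n}-G)\,I_{2n}.$$

By [LNS24, Theorem 4.2], an arbitrarily small amount of noise makes this state asymptotically PPT across any prescribed bipartition. The numerical study in that paper varies the sizes of the two parties. Here we vary *which* modes each party receives. Write $\mathcal E(s)$ for the logarithmic negativity across a bipartition $s$. For fixed $\sigma$ and $n\to\infty$, we prove the following statements, all in probability.

- If $\mathcal F_n$ is a deterministic family of bipartitions with $n^{-1}\log|\mathcal F_n|\to h$, then the *largest negativity* satisfies
$$n^{-1/6}\max_{s\in\mathcal F_n}\mathcal E(s)\longrightarrow C_*\,c(\sigma)\,h^{5/6}$$
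(Theorem 6.2). The constants are given in (2.4) and (5.5). For all bipartitions and $\sigma=1$, the limit is about $0.26$.
- If $h>0$, the best bipartition has asymptotically about $0.27\sqrt{hn}$ *partially transposed symplectic eigenvalues* below $1$ (Theorem 6.2).
- For $0<x<C_*(\log2)^{5/6}$, the *proportion of bipartitions* with $\mathcal E(s)\ge x\,c(\sigma)n^{1/6}$ is $\exp(-n(x/C_*)^{6/5}+o(n))$ (Corollary 6.3).
- Any fixed amount of *added noise* reduces every negativity to $O(\log^2n)$, but an explicit bipartition remains non-PPT below a positive noise level (Proposition 6.4).

The exponent can be guessed as follows. The negativity measures how far the eigenvalues of a deformed GOE matrix protrude beyond the edge of its limiting spectrum. Moving $k$ of them by $(k/n)^{2/3}$ should have probability $e^{-ck^2}$. Exponentially many trials can therefore reach $k\asymp\sqrt n$, for a total displacement $k^{5/3}n^{-2/3}\asymp n^{1/6}$.

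A proof faces two obstacles. The matrix has real noise and a complex deformation, so its eigenvalues do not form one of the standard Coulomb gases. Moreover, all bipartitions share the same noise. For the first obstacle, we tilt the law by the sum of the top $k$ eigenvalues. This function is convex, so the loop equations keep their accuracy under the tilt, and fixing $k$ makes their limiting solution unique. For the second, we show that distant bipartitions have nearly orthogonal edge eigenspaces, with a failure probability small enough to treat all pairs at once.

Section 2 contains background and earlier work. Sections 3 and 4 give the estimates at the spectral edge. Section 5 solves the problem for one bipartition, and Section 6 takes the maximum.

## 2. Bipartitions and their negativity

### 2.1. Logarithmic negativity of Gaussian states

A bipartition, or *cut*, is described by $s\in\{\pm1\}^n$. We allow the trivial cut, and $s$ and $-s$ describe the same one. Put
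$$D_s=\bigoplus_{j=1}^n \mathrm i s_j\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$
Logarithms are natural, and scalars stand for multiples of the identity.

**Theorem A** [Sim00, VW02]. *Let $S\ge \mathrm iJ_{2n}$ be the covariance matrix of a Gaussian state $\varrho$. Write the eigenvalues of $S^{-1/2}D_sS^{-1/2}$ as $\pm1/\tilde\nu_j$, with $\tilde\nu_j>0$. The state is PPT across $s$ if and only if $S\ge D_s$, and*
$$\mathcal E(s):=\log\|\varrho^\Gamma\|_1=\sum_{j=1}^n(-\log\tilde\nu_j)_+ .$$

For an RQCM, set
$$W=-G,\qquad H_s=D_s+W,\qquad t=\lambda_{\max}(H_{(1,\dots,1)}),$$
so that $S=t-W$. Note that $\overline{H_s}=H_{-s}$. The matrices $D_s$ are conjugate by real orthogonal matrices, so the spectrum of $H_s$ has the same law for every $s$.

Let $n_+$ count positive eigenvalues. Sylvester's law of inertia gives $\#\{j:\tilde\nu_j<1-y\}=n_+(H_s-t-yD_s)$ for $0\le y<1$. Hence
$$\mathcal E(s)=\int_0^1n_+(H_s-t-yD_s)\,\frac{\mathrm dy}{1-y}.\tag{2.1}$$

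### 2.2. Previous work

Typical entanglement across a fixed cut of a random *pure* Gaussian state was studied in [SDGP07, FK19]. Roy [Roy24] considers a multimode measure of pure states that is governed by their least entangled cut. We know of no earlier result on the most entangled cut of an RQCM.

On the random matrix side, the closest works concern invariant ensembles. Grabsch, Majumdar and Texier [GMT16] treated sums over a macroscopic number of top eigenvalues by the Coulomb gas method, and found a phase with two supports described by elliptic integrals. Krajenbrink and Le Doussal [KLD18] treated the soft edge when the eigenvalues are pushed inwards. They expected the support to split when the eigenvalues are pulled outwards, and our solution in Section 5 has this shape. Zhong [Zho24] proved a large deviation principle for the Airy point process on bounded rescaled windows, and Baslingker [Bas26] obtained upper tail estimates for edge eigenvalues of $\beta$-ensembles. These results do not cover $H_s$.

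Lemma 3.2 is a Gaussian version of the Fock space argument behind Lehner's formula [Leh99]. Bounds of this type on the largest eigenvalue are known [BBvH23], including versions of Lehner's formula with a correction term [BKNPW26]. We need a form that can also be used under a tilt. Decorrelation of the eigenvectors of two deformations of one Wigner matrix is studied in [CEHK24]. We need a cruder estimate, but with a superexponentially small failure probability.

We also use loop equations in the tradition of [Joh98], and Guerra–Toninelli interpolation [GT02] to compare with a random energy model [Der81].

### 2.3. The scale of the edge

Put $N=2n$ and $\langle A\rangle=N^{-1}\operatorname{Tr}A$. Define
$$\omega=\sqrt{1+\tfrac\sigma2\big(\sigma+\sqrt{\sigma^2+8}\big)},\quad R=\omega+\frac{\sigma^2\omega}{\omega^2-1},\quad a=\frac{2\omega}{\omega^2+1},\quad\gamma=\frac{\omega+a}{\omega^2-1}.$$
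Then $R>\max(1,2\sigma)$ is the edge found in [LNS24, Proposition 4.1], and $\lambda_{\min}(S)\to R-2\sigma>0$. We have $\sigma^2(\omega^2+1)=(\omega^2-1)^2$. For $D=D_s$ and $M=(\omega-D)^{-1}$, this gives
$$\omega+\sigma^2\langle M\rangle=R,\qquad\sigma^2\langle M^2\rangle=1,\qquad\sigma^2\langle DM^2\rangle=a,\tag{2.2}$$
as well as the polynomial identity
$$(\Omega^2-1)(\Omega-R)+\sigma^2\Omega=(\Omega-\omega)^2(\Omega+a).\tag{2.3}$$
We set
$$\varepsilon=\Big(\frac{\sigma^2}{2\gamma}\Big)^{1/3}n^{-1/6},\qquad c(\sigma)=\frac1a\Big(\frac{\gamma\sigma^4}{4}\Big)^{1/3},\tag{2.4}$$
so that $\gamma\varepsilon^2\sqrt n=a\,c(\sigma)\,n^{1/6}$. For example, $c(1)=2^{-1/3}$.

Eigenvalues are listed in decreasing order, and $\Sigma_k=\lambda_1+\dots+\lambda_k$. For $H=H_s$, with unit eigenvectors $u_i$, define
$$x_i=\frac{\lambda_i(H)-R}{\gamma\varepsilon^2},\qquad\mu_n=\frac1{\sqrt n}\sum_{i=1}^N\delta_{x_i},\qquad X_k=X_k(s)=\frac1{\sqrt n}\sum_{i\le k}x_i .$$

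An event holds *with high probability* if its probability tends to one. It holds *overwhelmingly* if it fails with probability at most $e^{-cn\log^2n}$ for large $n$. Such bounds will be uniform in the cuts involved, so they survive a union bound over all pairs of cuts.

## 3. Gaussian random matrices

In this section we consider a Hermitian matrix $\Xi=A_0+\sum_\alpha\zeta_\alpha E_\alpha$ of size at most $4n$. The $\zeta_\alpha$ are independent standard Gaussians, and the deterministic Hermitian matrices $E_\alpha$ satisfy
$$\Big\|\sum c_\alpha E_\alpha\Big\|_2^2\le v\sum|c_\alpha|^2,\qquad v=2\sigma^2/n .$$
Here $\|\cdot\|_2$ is the Hilbert–Schmidt norm. By duality,
$$\sum_\alpha|\operatorname{Tr}AE_\alpha|^2\le v\|A\|_2^2,\qquad\sum_\alpha\|AE_\alpha A'\|_2^2\le v\|A\|_2^2\|A'\|_2^2.\tag{3.1}$$
Write $\partial_\alpha=\partial/\partial\zeta_\alpha$, and let $\phi[\cdot,\cdot]$ denote the divided difference of a smooth function $\phi$. Differentiating in an eigenbasis gives
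$$\sum_\alpha\|\partial_\alpha\phi(\Xi)\|_2^2\le v\sum_{i,j}|\phi[\lambda_i,\lambda_j]|^2.\tag{3.2}$$
The matrix $H_s$ is of this form, with
$$\sum_\alpha E_\alpha AE_\alpha=\sigma^2\Big(\langle A\rangle+\frac{A^\top}N\Big),\qquad\sum_\alpha\operatorname{Tr}(AE_\alpha)E_\alpha=\frac{\sigma^2}N(A+A^\top).\tag{3.3}$$

### 3.1. Integration by parts

Let $\mathbb E_f$ denote expectation under the Gaussian measure reweighted by $e^f$. For a vector field $\xi=(\xi_\alpha)$, put $\delta_f\xi=\sum_\alpha\big((\zeta_\alpha-\partial_\alpha f)\xi_\alpha-\partial_\alpha\xi_\alpha\big)$. For smooth data, two integrations by parts give the classical identity
$$\mathbb E_f|\delta_f\xi|^2=\mathbb E_f\sum_{\alpha,\beta}\Big((\mathbf 1_{\alpha=\beta}-\partial_\alpha\partial_\beta f)\,\overline{\xi_\alpha}\xi_\beta+\overline{\partial_\beta\xi_\alpha}\,\partial_\alpha\xi_\beta\Big).\tag{3.4}$$
For $f=0$ it extends to the Gaussian Sobolev space $W^{1,2}$.

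**Lemma 3.1.** *Let $f$ be convex and Lipschitz, and let $\xi$ be smooth and bounded with bounded derivative. Then*
$$\mathbb E_f|\delta_f\xi|^2\le\mathbb E_f\Big(\sum_\alpha|\xi_\alpha|^2+\sum_{\alpha,\beta}|\partial_\beta\xi_\alpha|^2\Big).$$

*Proof.* For smooth $f$, discard the Hessian in (3.4) and use Cauchy–Schwarz. In general, mollify $f$. The gradients stay bounded and converge almost everywhere. ∎

**Lemma 3.2.** *Suppose that a deterministic matrix $Z>0$ and a number $\Lambda$ satisfy*
$$A_0+Z^{-1}+\sum_\alpha E_\alpha ZE_\alpha\le\Lambda.\tag{3.5}$$
*For a family of matrices $U=(U_\alpha)$, put $\mathcal Q(U)=\sum_{\alpha,\beta}\operatorname{Tr}U_\beta^*E_\alpha ZE_\beta U_\alpha$. Then $|\mathcal Q(U)|\le v\|Z\|\sum_\alpha\|U_\alpha\|_2^2$, and every matrix-valued $V\in W^{1,2}$ satisfies*
$$\mathbb E\operatorname{Tr}V^*(\Xi-\Lambda)V\le\mathbb E\,\mathcal Q(\nabla V).$$

*Proof.* The tensor $T_{ijkl}=\sum_\alpha(E_\alpha)_{ij}(U_\alpha)_{kl}$ has squared norm at most $v\sum\|U_\alpha\|_2^2$. Since $\mathcal Q(U)=\sum T_{ijkl}Z_{jj'}\overline{T_{kj'il}}$, the first claim follows.

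Let $V'=(\Xi-A_0)V-\sum E_\alpha\partial_\alpha V$, which is $\delta_0$ applied to the field $(E_\alpha V)_\alpha$. Integration by parts gives $\mathbb E\operatorname{Tr}V^*V'=\mathbb E\operatorname{Tr}(\sum E_\alpha\partial_\alpha V)^*V$. Therefore
$$\mathbb E\operatorname{Tr}V^*(\Xi-A_0)V=2\operatorname{Re}\mathbb E\operatorname{Tr}V^*V'\le\mathbb E\operatorname{Tr}V^*Z^{-1}V+\mathbb E\|Z^{1/2}V'\|_2^2 .$$
By (3.4), the last term equals $\mathbb E\sum_\alpha\operatorname{Tr}V^*E_\alpha ZE_\alpha V+\mathbb E\mathcal Q(\nabla V)$. Now use (3.5). ∎

### 3.2. Sums of the largest eigenvalues

**Proposition 3.3.** *Assume (3.5) with $\|Z\|=O(1)$. Then $\lambda_1(\Xi)\le\Lambda+o(1)$ with high probability. Overwhelmingly,*
$$\Sigma_r(\Xi)\le r\Lambda+\sqrt r\log n\qquad\text{for all }r\le n^{3/5}.\tag{3.6}$$
*In particular, for fixed $\eta>0$, at most $\eta^{-2}\log^2n$ eigenvalues exceed $\Lambda+\eta$, and $\operatorname{Tr}(\Xi-\Lambda-\eta)_+\le\eta^{-1}\log^2n$.*

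*Proof.* Take $V=e^{\tau\Xi/2}$ in Lemma 3.2. The squared divided differences are at most $\tau^2(e^{\tau\lambda_i}+e^{\tau\lambda_j})/4$. By (3.2),
$$\frac{\mathrm d}{\mathrm d\tau}\log\mathbb E\operatorname{Tr}e^{\tau\Xi}\le\Lambda+\frac{C\tau^2}n.$$
Integrating up to $\tau=n^{1/3}$ gives $\mathbb E\lambda_1\le\Lambda+Cn^{-1/3}\log n$. The function $\Sigma_r$ is $\sqrt{rv}$-Lipschitz in $\zeta$, so Gaussian concentration gives the first two claims. If $r\le n^{3/5}$ eigenvalues exceed $\Lambda+\eta$, then (3.6) gives $r\eta\le\sqrt r\log n$. This proves the rest. ∎

For $H_s$ we can take $Z=M$ and $\Lambda=R+O(1/n)$, by (2.2) and (3.3). Perturbing this choice shows that $D_s$ acts almost as the scalar $a$ near the edge.

**Proposition 3.4.** *There is $C=C(\sigma)$ such that, for each sufficiently small fixed $\delta>0$, overwhelmingly*
$$\pm(D_s-a)\le\delta^{-1}(R-H_s)+C\delta+\Theta_s,\tag{3.7}$$
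*where $\Theta_s\ge0$ has rank and trace at most $\log^3n$.*

*Proof.* Apply Proposition 3.3 to $\Xi_\pm=H_s\pm\delta D_s$, with $Z=(\omega-(1\pm\delta)D_s)^{-1}$ and $\eta=\delta^2$. By (2.2), we can take $\Lambda_\pm=R\pm a\delta+O(\delta^2)$. Put $\Theta_s=\delta^{-1}\sum_\pm(\Xi_\pm-\Lambda_\pm-\delta^2)_+$. ∎

## 4. The spectral edge under a tilted measure

We now fix one cut, and write $H=D+W$. Fix $L\ge1$, and let $0\le\theta\le L$ and $1\le k\le L\sqrt n$. All estimates are uniform in this range, with constants depending on $\sigma$ and $L$.

Let $\mathbb P_\theta$ be the Gaussian law reweighted by $e^f$, where $f=2\theta nX_k$, and put
$$\psi_n(\theta,k)=\frac1n\log\mathbb Ee^{2\theta nX_k}.$$
By Ky Fan's principle, $f$ is convex and Lipschitz. The spectrum of $H$ is almost surely simple. If $P$ projects onto $u_1,\dots,u_k$, then (3.3) and (2.4) give
$$\sum_\alpha(\partial_\alpha f)E_\alpha=bB,\qquad b=2\theta\varepsilon,\qquad B=P+\overline P.\tag{4.1}$$

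### 4.1. The loop equation

For $w$ in the upper half-plane $\mathbb C_+$, set
$$z=R+\gamma\varepsilon^2w,\qquad\mathcal G=(z-H)^{-1},\qquad g=\langle\mathcal G\rangle,\qquad\Omega=z-\sigma^2g,$$
and
$$F_n(w)=\frac{\Omega-\omega}\varepsilon=\frac{R-\omega}\varepsilon+\gamma\varepsilon w+\int\frac{\mathrm d\mu_n(x)}{x-w}.$$
Thus $F_n$ is a Herglotz function with measure $\mu_n$.

**Proposition 4.1.** *Fix $w\in\mathbb C_+$, and allow constants to depend on it.*

*(i) We have $\operatorname{Im}F_n(w)\le C+\eta_n$, where $\eta_n\ge0$ and $\mathbb E_\theta\eta_n\le C/n$.*

*(ii) With high $\mathbb P_\theta$-probability, $|F_n(w)|\le C$ and*
$$F_n(w)^2=w+\frac{2\theta}{\sqrt n}\sum_{i=1}^N\frac{u_i^*(\omega+D)Bu_i}{(\omega+a)(x_i-w)}+o(1).\tag{4.2}$$

*Proof.* For $A\in\{I,D\}$, let
$$\Delta_A=\langle A(\Omega-D-bB)\mathcal G\rangle-\langle A\rangle,\qquad\Delta=|\Delta_I|+|\Delta_D|.$$
Take $\xi_\alpha=\langle AE_\alpha\mathcal G\rangle$. Using (3.3), (4.1) and $W\mathcal G=(z-D)\mathcal G-1$, we get
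$$\delta_f\xi=\Delta_A-\frac{\sigma^2}N\langle A\mathcal G^\top\mathcal G\rangle.$$
The last term is $O(\chi)$, where
$$\chi=\frac{\|\mathcal G\|_2^2}{N^2}=\frac{|\operatorname{Im}g|}{N\operatorname{Im}z}\le C\varepsilon^4\operatorname{Im}\Omega .$$
By (3.1), $\sum|\xi_\alpha|^2\le v\chi$ and $\sum|\partial_\beta\xi_\alpha|^2\le v^2N^2\chi^2$. Lemma 3.1 therefore yields
$$\mathbb E_\theta\Delta^2\le C\varepsilon^{12}+C\varepsilon^8\,\mathbb E_\theta(\operatorname{Im}\Omega)^2.\tag{4.3}$$

Since $D^2=1$ and $\sigma^2g=z-\Omega$, identity (2.3) gives
$$(\Omega-\omega)^2(\Omega+a)=(\Omega^2-1)(z-R)-\sigma^2b\langle(\Omega+D)B\mathcal G\rangle-\sigma^2(\Omega\Delta_I+\Delta_D).\tag{4.4}$$
We have $b\operatorname{Tr}B/(N\operatorname{Im}z)=O(\varepsilon^2)$. So the right side is bounded by $C\varepsilon^2(1+|\Omega|)^2+C\Delta(1+|\Omega|)$. Considering $|\Omega|\le2\omega$ and $|\Omega|>2\omega$ separately, we obtain
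$$(\operatorname{Im}\Omega)^2\le\operatorname{dist}(\Omega,\{\omega,-a\})^2\le C(\varepsilon^2+\Delta).\tag{4.5}$$
Together with (4.3), this gives $\mathbb E_\theta\Delta^2\le C\varepsilon^{10}$. Claim (i) follows with $\eta_n=C\Delta^2/\varepsilon^4$.

With high probability $\Delta\le\varepsilon^3$, and then $\Omega$ is within $O(\varepsilon)$ of $\omega$ or of $-a$. In the second case $\sigma^2\operatorname{Re}g=R+a+o(1)$. Taking imaginary parts in $\Delta_I=zg-\sigma^2g^2-\langle(D+bB)\mathcal G\rangle-1$ would then give
$$\operatorname{Im}\Delta_I\ge(2\sigma^2\operatorname{Re}g-\operatorname{Re}z-1-2b)\,|\operatorname{Im}g|+\operatorname{Re}g\,\operatorname{Im}z\ge c\varepsilon^2,$$
because $R>1$. This is impossible, so $\Omega=\omega+O(\varepsilon)$. Dividing (4.4) by $(\omega+a)\varepsilon^2$ gives (4.2). ∎

For $\theta=0$ we get $F_n(w)\to\sqrt w$. Hence, under the original law,
$$\mu_n\longrightarrow\pi^{-1}\sqrt{(-x)_+}\,\mathrm dx\qquad\text{vaguely, in probability.}\tag{4.6}$$

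### 4.2. The right tail

We must also show that a few distant eigenvalues cannot dominate $X_k$.

**Proposition 4.2.** *For $T\ge1$,*
$$\mathbb E_\theta\,\mu_n(-T,\infty)\le CT^2,\qquad\mathbb E_\theta\int_{x\ge T}x\,\mathrm d\mu_n\le C\Big(\frac1T+\frac1{\sqrt n}\Big).\tag{4.7}$$
*Under the original law, $x_1\to0$ in probability. In particular, $t=R+o(\varepsilon^2)$ with high probability.*

*Proof.* Let $\varphi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\phi(\lambda)=\varphi\big((\lambda-R)/(\gamma\varepsilon^2T)\big)$. Abbreviate $\phi=\phi(H)$ and $U_\alpha=\partial_\alpha\phi$.

Apply Lemma 3.2 with $Z=M$ and $V=\phi\,e^{f/2}$. By (4.1),
$$e^{-f}\mathcal Q(\nabla V)=\mathcal Q(U)+b\operatorname{Re}\sum_\alpha\operatorname{Tr}\phi E_\alpha MBU_\alpha+\frac{b^2}4\operatorname{Tr}\phi BMB\phi .$$
Since $\|MB\|_2^2\le Ck$, Cauchy–Schwarz and (3.1) bound the right side by $Cb^2\|\phi\|_2^2+Cvk\sum\|U_\alpha\|_2^2$. Hence, by (3.2),
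$$\mathbb E_\theta\operatorname{Tr}\Big(H-R-Cb^2-\frac Cn\Big)\phi^2\le\frac{Ck}{n^2}\,\mathbb E_\theta\sum_{i,j}|\phi[\lambda_i,\lambda_j]|^2 .$$

If $x_i\ge x_j$, the divided difference vanishes unless $x_i>T$ and $x_j<2T$. In that case it is at most $C\varepsilon^{-2}(1+x_j^2)^{-1/2}$, with $C$ uniform for $T$ bounded away from zero. The double sum is thus at most $Cn\varepsilon^{-4}\mu_n(T,\infty)\operatorname{Im}F_n(\mathrm i)$.

Now use Proposition 4.1(i) and $\mu_n(\mathbb R)=2\sqrt n$. For $T\ge C\theta^2$ bounded away from zero, we get
$$\mathbb E_\theta\int_{x\ge2T}x\,\mathrm d\mu_n\le\frac{Ck}{\sqrt n}\Big(\mathbb E_\theta\,\mu_n(T,\infty)+\frac1{\sqrt n}\Big).\tag{4.8}$$
Proposition 4.1(i) also gives $\mathbb E_\theta\mu_n[-2T,2T]\le C(1+T^2)$. For a large fixed $T$, the contribution of $\mu_n[2T,\infty)$ to the right side of (4.8) can be absorbed on the left. So $\mathbb E_\theta\int x_+\,\mathrm d\mu_n\le C$. This gives the first bound in (4.7), and also $\mathbb E_\theta\mu_n(T,\infty)\le C/T$. Inserting the latter in (4.8) gives the second bound.

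For $\theta=0$ we may take $k=1$ and any fixed $T>0$. One application of (4.8) gives $\mathbb E\mu_n[2T,\infty)=O(n^{-1/2})$. A second gives $\mathbb E\mu_n[4T,\infty)=O(1/n)$, so $\mathbb P(x_1\ge4T)\to0$. The lower bound on $x_1$ follows from (4.6). ∎

We record three consequences. By (4.6), $x_k\ge-C$ with high probability under the original law. By (4.7), $\partial_\theta\psi_n=2\mathbb E_\theta X_k\le C$. Therefore
$$|\psi_n(\theta,k)|\le C\theta+o(1).\tag{4.9}$$
Next, (4.9) and Cauchy–Schwarz give $\mathbb P_\theta(\mathcal A)\le e^{Cn}\mathbb P(\mathcal A)^{1/2}$ for every event $\mathcal A$. So *overwhelming events remain overwhelming under $\mathbb P_\theta$*.

Finally, the median of $\Sigma_k(H)-kR$ is at least $-Cn^{1/6}$. By Gaussian concentration, overwhelmingly
$$\Sigma_k(H)\ge kR-n^{1/4}\log n.\tag{4.10}$$

### 4.3. Eigenspaces of distant bipartitions

**Proposition 4.3.** *Fix $\delta>0$, and let $s,s'$ differ in at least $\delta n$ coordinates. Let $W,W'$ be jointly Gaussian copies of the GOE matrix with correlation $\rho\in[0,1]$. Let $P,P'$ project onto the top $k\le L\sqrt n$ eigenvectors of $H=D_s+W$ and $H'=D_{s'}+W'$. For each deterministic $A$ with $\|A\|\le1$, overwhelmingly and uniformly in $\rho$,*
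$$\|PAP'\|_2^2\le n^{1/4}\log^3n.$$

*Proof.* For $0\le y\le1$, consider
$$\Xi=\begin{bmatrix}H&yA\\yA^*&H'\end{bmatrix}.\tag{4.11}$$
We first show that (3.5) holds with $\Lambda=R+C(y^2+1/n)$. Put $M'=(\omega-D_{s'})^{-1}$. By (2.2),
$$\sigma^2\langle MM'\rangle=1-\tfrac{\sigma^2}2\langle(M-M')^2\rangle\le1-c\delta.$$
Hence the equation $\Gamma=M(A+\rho\sigma^2\langle\Gamma\rangle)M'$ has a solution of bounded norm.

For $y$ below a small constant, take $Z=\left[\begin{smallmatrix}M&y\Gamma\\y\Gamma^*&M'\end{smallmatrix}\right]>0$. Up to $O(y^2+1/n)$, the left side of (3.5) has diagonal blocks $R$ and upper right block
$$y\big(A-M^{-1}\Gamma M'^{-1}+\rho\sigma^2\langle\Gamma\rangle\big)=0.$$
For the remaining $y$, take $Z=M\oplus M'$ and increase $C$.

Let $\tau_1\ge\dots\ge\tau_k$ be the singular values of $PAP'$. Choose corresponding orthonormal bases $(v_i)$ and $(v_i')$ of the ranges of $P$ and $P'$. By (3.6) and (4.10), for $r\le k$,
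$$\sum_{i\le r}v_i^*Hv_i\ge\Sigma_k(H)-\Sigma_{k-r}(H)\ge rR-Cn^{1/4}\log n,$$
and likewise for $H'$. Testing (3.6) for $\Xi$ on the vectors $(v_i,v_i')/\sqrt2$, $i\le r$, gives
$$yr\tau_r\le Cry^2+Cn^{1/4}\log n.$$
Choose $y^2=n^{1/4}\log n/r$ when this is at most $1$, and otherwise use $\tau_r\le1$. In both cases $\tau_r^2\le Cn^{1/4}\log n/r$. Sum over $r$. ∎

## 5. Large deviations for one bipartition

In this section we compute the limit of $\psi_n$. We first solve the equation to which (4.2) will converge.

### 5.1. An elliptic family of solutions

Let $\mathsf K,\mathsf E$ be the complete elliptic integrals with parameter $m\in(0,1)$, so that $\mathsf K=\int_0^{\pi/2}(1-m\sin^2\varphi)^{-1/2}\mathrm d\varphi$. Put $\tilde{\mathsf K}=\mathsf K(1-m)$ and $q=\mathsf E/\mathsf K$.

For real numbers $e_1<e_2<e_3$ and $d$, define on $\mathbb C_+$
$$F(w)=\int_{e_1}^w\frac{x-d}{2\sqrt{Q(x)}}\,\mathrm dx,\qquad\sqrt{Q(x)}=\prod_{j=1}^3\sqrt{x-e_j},\tag{5.1}$$
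with principal branches. Write $\ell=e_3-e_1$, $m=(e_3-e_2)/\ell$ and $p_j=e_1^j+e_2^j+e_3^j-2d^j$.

We impose $F(e_2)=F(e_3)$ and $p_1=0$. The substitution $x=e_3-\ell m\sin^2\varphi$ turns the first condition into $d-e_1=\ell q$. Therefore
$$(e_1,e_2,e_3,d)=\ell\,(2q+m-2,\;2q-1,\;2q+m-1,\;3q+m-2),\tag{5.2}$$
and $e_2<d<e_3$. Define
$$\theta=F(e_2)=\frac{\pi\sqrt\ell}{2\mathsf K},\qquad\kappa=\frac{p_2}{12\theta},\qquad X=\frac{p_3}{30\theta},\qquad Y=\int_{e_1}^{e_2}xF'(x)\,\mathrm dx=\frac{d\,\theta}3-\frac{2\theta\kappa\tilde{\mathsf K}}{\sqrt\ell}.\tag{5.3}$$
The value of $\theta$ follows from the substitution $x=e_1+\ell(1-m)\sin^2\varphi$ and Legendre's relation. The value of $Y$ follows from
$$3x(x-d)=Q'(x)+d\,(x-d)+\frac{p_2}2,\qquad\int_{e_1}^{e_2}\frac{\mathrm dx}{\sqrt Q}=-\frac{2\tilde{\mathsf K}}{\sqrt\ell}.$$

The function $F$ is real on $[e_1,e_2]\cup[e_3,\infty)$. Its real part is $0$ on $(-\infty,e_1]$ and $\theta$ on $[e_2,e_3]$. In particular, its expansion at infinity has no constant term, and (5.1) gives
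$$F(w)=\sqrt w\,\big(1-\theta\kappa w^{-2}-\theta Xw^{-3}+O(w^{-4})\big).\tag{5.4}$$

**Proposition 5.1.** *The map $(\ell,m)\mapsto(\theta,\kappa)$ is a diffeomorphism from $(0,\infty)\times(0,1)$ onto $(0,\infty)^2$. The function*
$$\psi(\theta,\kappa)=\tfrac13\theta X+\kappa Y$$
*satisfies $\partial_\theta\psi=2X$, and tends to $0$ when either variable tends to $0$ with the other fixed. It is strictly concave in $\kappa$ and tends to $-\infty$ as $\kappa\to\infty$. There are constants $\Psi,\kappa_*>0$ such that its maximum over $\kappa$ is $\Psi\theta^6$, attained at $\kappa=\kappa_*\theta^3$. At this point $X=3\Psi\theta^5$.*

*Proof.* Vary $m$ at fixed $\theta$ and $w$, and denote this derivative by a dot. Near $e_j$, the function $F-F(e_j)$ is $\sqrt{w-e_j}$ times a nonvanishing analytic function, and $F(e_j)$ does not vary. So $\dot F\sqrt Q$ is analytic at each $e_j$ and real on $\mathbb R$. It is therefore entire, and (5.4) gives
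$$\dot F=-\theta\dot\kappa/\sqrt Q.$$
If $\dot\kappa=0$, the singularities of $\dot F$ vanish. Then every $\dot e_j$ is zero, which contradicts $\dot m=1$. Hence $\kappa/\theta^3$, a function of $m$ alone, has nonzero derivative.

Now take $\ell=1$, so that $p_2=-6q^2+4q(2-m)-2(1-m)$. As $m\to0$, we have $\theta\to1$, $\kappa\to0$, $X\to0$ and $Y\to1/3$. As $m\to1$, we have $\theta\to0$, $\kappa\to2/(3\pi)$, $X=O(1)$ and $Y/\theta\to-1$. The quantities $\theta,\kappa,X,Y$ are homogeneous in $\ell$, of degrees $\frac12,\frac32,\frac52,\frac32$. This proves the diffeomorphism property and the boundary values of $\psi$.

Expanding $\dot F$ one order further gives $\partial_\kappa X=d$. Differentiating $Y=\theta e_2-\int_{e_1}^{e_2}F$ gives $\partial_\kappa Y=-2\theta\tilde{\mathsf K}/\sqrt\ell<0$. Euler's relation and (5.3) then give $\theta\,\partial_\theta X=5X-3\kappa d$ and $\partial_\theta Y=d$. Consequently
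$$\partial_\theta\psi=2X,\qquad\partial_\kappa\psi=2Y.$$
Since $Y$ decreases strictly in $\kappa$ from positive to negative values, the remaining claims follow by homogeneity. ∎

The constant in our main theorem is
$$C_*=\tfrac35(5\Psi)^{1/6}=\frac{6\mathsf K}{5\pi}\Big(\frac{p_3}{18}\Big)^{1/6}.\tag{5.5}$$
The last expression is evaluated from (5.2) with $\ell=1$, at the unique $m$ for which $Y=0$, that is, $\pi d=p_2\mathsf K\tilde{\mathsf K}$. Numerically, $m\approx0.733$, $\Psi\approx0.034$, $\kappa_*\approx0.111$ and $C_*\approx0.447$. These decimal values are not used in the proofs.

**Proposition 5.2.** *Let $\theta,\kappa>0$ and $y\in\mathbb R$. Let $F$ be a Herglotz function with measure $\mu$. Suppose that $0\le\nu\le\mu$, that $\nu$ has mass $\kappa$ and support in $[y,\infty)$, and that $\mu-\nu$ has support in $(-\infty,y]$. If*
$$F(w)^2=w+2\theta\,m_\nu(w),\qquad m_\nu(w)=\int\frac{\mathrm d\nu(x)}{x-w},\tag{5.6}$$
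*then $F$ is the function (5.1) with parameters $(\theta,\kappa)$, and $\int x\,\mathrm d\nu=X(\theta,\kappa)$.*

*Proof.* Take imaginary parts in (5.6) and use $\operatorname{Im}F\ge\operatorname{Im}m_\nu$. This gives
$$0<\operatorname{Re}F\le\theta+\frac{\operatorname{Im}w}{2\operatorname{Im}m_\nu},$$
so $\operatorname{Re}F$ is bounded on bounded sets. Also $|F|^2\le|w|+2\theta\kappa/\operatorname{Im}w$, so $\mu$ has no atoms.

The function $F^2$ continues analytically across $(-\infty,y)$, with real values. The same holds across $(y,\infty)$ for
$$(F-\theta)^2=w+\theta^2-2\theta(F-m_\nu).$$
Thus $F$ has continuous boundary values away from $y$.

On $(-\infty,y)$, the function $F^2$ increases from $-\infty$. So there is $e_1\le y$ such that $F$ is imaginary on $(-\infty,e_1)$ and real on $(e_1,y)$.

On $(y,\infty)$, the set where $(F-\theta)^2<0$ is nonempty, because $\kappa>0$. No interval where $(F-\theta)^2>0$ can lie between two of its points. Indeed, on a maximal such interval $F$ would be real, hence strictly increasing, and equal to $\theta$ at both ends. So there are $y\le e_2<e_3\le\infty$ such that $\operatorname{Re}F=\theta$ on $(e_2,e_3)$ and $F$ is real on the rest of $(y,\infty)$.

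If $e_3=\infty$, the positive harmonic function $\operatorname{Re}F$ has bounded boundary values. It then equals $c\operatorname{Im}w+O(1)$, contradicting $F\sim\sqrt w$ on the imaginary axis. If $e_1=e_2=y$, then $F-\frac{\mathrm i\theta}\pi\log(w-y)$ has locally bounded real part with constant boundary values, so it is analytic at $y$. Then $\operatorname{Im}F\to-\infty$ at $y$, which is impossible. Hence $e_1<e_2<e_3<\infty$. The measure $\mu$ vanishes on $(e_1,e_2)$, so $F$ is analytic across that interval.

At each $e_j$, subtract $0$ or $\theta$ from $F$, as appropriate, and reflect twice in the variable $\sqrt{w-e_j}$. This gives an odd analytic function on a punctured disc. Its real part is bounded, so the singularity is removable. It follows that $F(e_1)=0$, that $F(e_2)=F(e_3)=\theta$, and that $F'\sqrt Q$ is entire and real on $\mathbb R$.

The measure $\nu$ has compact support. Expanding (5.6) at infinity now gives $2F'\sqrt Q=w-d$ with $p_1=0$. Comparison with (5.4) identifies the mass and first moment of $\nu$. Uniqueness follows from Proposition 5.1. ∎

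### 5.2. The limit of the tilted measure

**Theorem 5.3.** *Fix $\sigma,\theta>0$. If $k/\sqrt n\to\kappa\in(0,\infty)$, then $X_k\to X(\theta,\kappa)$ in $\mathbb P_\theta$-probability. For every fixed $L$,*
$$\max_{1\le k\le L\sqrt n}\big|\psi_n(\theta,k)-\psi(\theta,k/\sqrt n)\big|\longrightarrow0 .$$

*Proof.* We simplify (4.2), treating the two parts of $B=P+\overline P$ separately.

By (3.7) and (4.10), with high $\mathbb P_\theta$-probability,
$$\sum_{i\le k}|u_i^*Du_i-a|\le\delta^{-1}n^{1/4}\log n+C\delta k+\log^3n.$$
Since $\delta$ is arbitrary, $P$ contributes $2\theta m_{\nu_n}(w)+o(1)$, where $\nu_n=n^{-1/2}\sum_{i\le k}\delta_{x_i}$.

For $\overline P$, let $\Pi$ project onto the top $k'=\lfloor L'\sqrt n\rfloor\ge k$ eigenvectors. Apply Proposition 4.3 with rank $k'$, $s'=-s$ and $\rho=1$. It gives
$$\|\Pi(\omega+D)\overline P\|_1\le\sqrt k\,\|\Pi(\omega+D)\overline\Pi\|_2=o(\sqrt n).$$
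So the indices $i\le k'$ contribute $o(1)$. By (4.7), $x_{k'}\le-T$ except with probability $O(T^2/L')$. In that case the remaining indices contribute $O(1/T)$ for large $T$, because $\|(\omega+D)\overline P\|_1\le Ck$. Letting $L'\to\infty$ and then $T\to\infty$, we obtain
$$F_n(w)^2=w+2\theta m_{\nu_n}(w)+o(1)\qquad\text{in }\mathbb P_\theta\text{-probability}.$$

Herglotz functions with $|F(\mathrm i)|\le C$ form a compact set for locally uniform convergence, and such convergence implies vague convergence of their measures. Thus $(F_n,\nu_n,x_k)$ has subsequential limits $(F,\nu,y)$ in law, with the vague topology for $\nu$ and with $y\in[-\infty,\infty]$. Every such limit satisfies (5.6) almost surely.

Since $F\sim\sqrt w$ on the imaginary axis, its measure $\mu$ has infinite mass. Some bounded open interval therefore has mass greater than $\kappa$, and so $y>-\infty$. By (4.7), neither mass nor first moment escapes to $+\infty$. Hence $y<\infty$, the mass of $\nu$ is $\kappa$, and $X_k$ converges in law to $\int x\,\mathrm d\nu$. The support conditions of Proposition 5.2 pass to the limit, and the first claim follows.

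For $\theta,\theta'>0$, the first claim gives
$$\psi_n(\theta',k)-\psi_n(\theta,k)=\frac1n\log\mathbb E_\theta e^{2(\theta'-\theta)nX_k}\ge2(\theta'-\theta)X(\theta,\kappa)-o(1).$$
Use this in both directions along a fine partition of $[\theta_0,\theta]$, and let $\theta_0\to0$ using (4.9). We get
$$\psi_n(\theta,k)\to2\int_0^\theta X(\theta',\kappa)\,\mathrm d\theta'=\psi(\theta,\kappa).$$

If $k/\sqrt n\to0$, then (4.7) gives $\mathbb E_{\theta'}X_k\le o(1)$ uniformly for $\theta'\le\theta$. Also $X_k\ge-o(1)$ with high probability under the original law. So $\psi_n\to0$ in this case. Uniformity follows by passing to subsequences. ∎

## 6. Entanglement across the best bipartition

We now return to the original law. Let $\mathcal F_n\subset\{\pm1\}^n$ be deterministic and nonempty, with $n^{-1}\log|\mathcal F_n|\to h$. For $h>0$, put $\theta_h=(h/(5\Psi))^{1/6}$. Then
$$\frac{h+\Psi\theta_h^6}{2\theta_h}=3\Psi\theta_h^5=C_*h^{5/6}.\tag{6.1}$$

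### 6.1. Comparison with independent bipartitions

**Proposition 6.1.** *In probability,*
$$\frac1{\gamma\varepsilon^2\sqrt n}\max_{s\in\mathcal F_n}\operatorname{Tr}(H_s-t)_+\longrightarrow C_*h^{5/6}.$$

*Proof. Upper bound.* Fix $\theta>0$, and choose $L$ so large that $h+\psi(\theta,L)<0$. By Theorem 5.3, Markov's inequality and a union bound, with high probability
$$X_k(s)\le\frac{h+\psi(\theta,k/\sqrt n)}{2\theta}+o(1)\qquad(s\in\mathcal F_n,\ 1\le k\le L\sqrt n).\tag{6.2}$$
The sequence $k\mapsto\Sigma_k(H_s)-kt$ is concave and vanishes at $0$. Its maximum is $\operatorname{Tr}(H_s-t)_+$. By (6.2) and Proposition 4.2, it is negative at $k=\lfloor L\sqrt n\rfloor$. Hence, uniformly on $\mathcal F_n$,
$$\operatorname{Tr}(H_s-t)_+=\gamma\varepsilon^2\sqrt n\Big(\max_{0\le k\le L\sqrt n}X_k(s)+o(1)\Big).\tag{6.3}$$
The upper bound follows by taking $\theta=\theta_h$. If $h=0$, let $\theta\to0$, which finishes the proof in that case.

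*Lower bound.* Fix $0<h'<h''<h$. For small $\delta>0$, greedy selection gives a set $\mathcal C\subset\mathcal F_n$ with $|\mathcal C|\ge e^{nh''}$, such that $s$ is at Hamming distance at least $\delta n$ from both $s'$ and $-s'$ for distinct $s,s'\in\mathcal C$.

Take $\theta=\theta_{h'}$, $k=\lfloor\kappa_*\theta^3\sqrt n\rfloor$ and $x=C_*(h')^{5/6}$. By Theorem 5.3 and (6.1), $X_k\to x$ under $\mathbb P_\theta$. Undoing the tilt gives, for every $\eta>0$,
$$\mathbb P(|X_k-x|\le\eta)\ge e^{n(\Psi\theta^6-2\theta(x+\eta)-o(1))}=e^{-n(h'+2\theta\eta+o(1))}.\tag{6.4}$$

Let $(W_s)_{s\in\mathcal C}$ be copies of $W$, independent of one another and of $W$. For $\rho\in[0,1]$ and $\beta=n^{7/8}$, put
$$H_s^\rho=D_s+\sqrt\rho\,W+\sqrt{1-\rho}\,W_s,\qquad\Phi(\rho)=\frac1\beta\,\mathbb E\log\sum_{s\in\mathcal C}e^{\beta\Sigma_k(H_s^\rho)}.$$
At $\rho=0$ the matrices are independent. By (6.4), their largest value of $X_k$ is at least $x-o(1)$ with high probability.

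Let $\pi_s\propto e^{\beta\Sigma_k(H_s^\rho)}$ be probability weights on $\mathcal C$, and let $P_s$ project onto the top $k$ eigenvectors of $H_s^\rho$. The law of each $H_s^\rho$ does not depend on $\rho$. So Gaussian interpolation produces only mixed derivatives, and (3.3) gives
$$\Phi(1)-\Phi(0)=-\frac{\beta\sigma^2}{2N}\int_0^1\mathbb E\sum_{s\ne s'}\pi_s\pi_{s'}\operatorname{Tr}P_s\big(P_{s'}+\overline{P_{s'}}\big)\,\mathrm d\rho .$$
This formula involves only first derivatives of each $\Sigma_k$, so it is justified by mollification.

By Proposition 4.3, overwhelmingly all these traces are at most $2n^{1/4}\log^3n$, and they are always at most $2k$. Thus
$$|\Phi(1)-\Phi(0)|=O(n^{1/8}\log^3n).$$
Also, $\Phi(\rho)$ differs from $\mathbb E\max_s\Sigma_k(H_s^\rho)$ by at most $n/\beta=n^{1/8}$. This maximum is $O(n^{-1/4})$-Lipschitz in the underlying Gaussians, so it is within $o(1)$ of its mean with high probability.

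All these errors are $o(n^{1/6})$. Hence $\max_{s\in\mathcal C}X_k(s)\ge x-o(1)$ with high probability at $\rho=1$ as well. Use (6.3), and let $h'\uparrow h$. ∎

### 6.2. The largest logarithmic negativity

**Theorem 6.2.** *Fix $\sigma>0$, and let $S\sim\mathrm{RQCM}(2n,\sigma/\sqrt{2n})$. Let $\mathcal F_n$ be deterministic nonempty families of cuts with $n^{-1}\log|\mathcal F_n|\to h$. Then, in probability,*
$$n^{-1/6}\max_{s\in\mathcal F_n}\mathcal E(s)\longrightarrow C_*\,c(\sigma)\,h^{5/6}.$$
*If $h>0$, every maximizing cut satisfies, in probability,*
$$n^{-1/2}\,\#\{j:\tilde\nu_j<1\}\longrightarrow\kappa_*\sqrt{h/(5\Psi)} .$$

*Proof.* Fix a small $\delta>0$. With high probability, (3.7) holds for all $s$ with $t$ in place of $R$, after increasing $C$. Put $a_\pm=a\pm C\delta$. For $0\le y\le\delta/2$, we get
$$\Big(1+\frac y\delta\Big)(H_s-t)-ya_+-y\Theta_s\le H_s-t-yD_s\le\Big(1-\frac y\delta\Big)(H_s-t)-ya_-+y\Theta_s .$$
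The min–max principle then gives
$$n_+(H_s-t-ya_+)-\log^3n\le n_+(H_s-t-yD_s)\le n_+(H_s-t-ya_-)+\log^3n.$$
By the last assertion of Proposition 3.3,
$$\int_0^{\delta/2}n_+(H_s-t-ya_\pm)\,\mathrm dy=\frac1{a_\pm}\operatorname{Tr}(H_s-t)_++O(\log^3n).$$

The count in (2.1) is nonincreasing in $y$. It is $O(\log^3n)$ at $y=\delta/2$, again by Proposition 3.3. It vanishes for $1-y\le\lambda_{\min}(S)$, and $\lambda_{\min}(S)$ stays bounded away from zero. Therefore, uniformly in $s$,
$$\mathcal E(s)=\big(a^{-1}+O(\delta)\big)\operatorname{Tr}(H_s-t)_++O(\log^3n).\tag{6.5}$$
Proposition 6.1 and (2.4) give the first claim, on letting $\delta\to0$.

Let $s$ be a maximizer, and put $k=\#\{j:\tilde\nu_j<1\}=n_+(H_s-t)$. This $k$ maximizes $\Sigma_k(H_s)-kt$, so $k\le L\sqrt n$ as in the proof of (6.3). By (6.5), $X_k(s)\to C_*h^{5/6}$. Then (6.2) forces $\psi(\theta_h,k/\sqrt n)\to\Psi\theta_h^6$. Strict concavity gives $k/\sqrt n\to\kappa_*\theta_h^3$. ∎

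The family of all cuts has $h=\log2$. If one party must receive $\lfloor\alpha n\rfloor$ modes, with $0<\alpha<1$, then $h=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$.

### 6.3. Counting the entangled bipartitions

**Corollary 6.3.** *Fix $\sigma>0$ and $0<x<C_*(\log2)^{5/6}$. Let $\mathsf p_n$ be the proportion of all cuts with $\mathcal E(s)\ge x\,c(\sigma)n^{1/6}$. Then $n^{-1}\log\mathsf p_n\to-(x/C_*)^{6/5}$ in probability.*

*Proof.* Theorem 6.2 holds for every sequence of families of size $\lceil e^{hn}\rceil$, hence uniformly over them. It therefore applies to a uniformly random family $\mathcal F_n$ of this size, independent of $S$.

Given $S$, this family contains one of the cuts being counted with probability between $1-e^{-\mathsf p_n|\mathcal F_n|}$ and $\mathsf p_n|\mathcal F_n|$. By the theorem, this probability tends to $1$ if $(x/C_*)^{6/5}<h<\log2$, and to $0$ if $h<(x/C_*)^{6/5}$. Let $h$ approach $(x/C_*)^{6/5}$ from both sides. ∎

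### 6.4. Adding noise

Finally, we consider the matrix $S+\eta I_{2n}$, which is asymptotically PPT across each prescribed cut by [LNS24, Theorem 4.2].

**Proposition 6.4.** *Fix $\sigma,\eta>0$. With high probability, $S+\eta I_{2n}$ has logarithmic negativity $O(\log^2n)$ across every cut. If $\eta<(1-a)^2/2$, then with high probability it is non-PPT across some cut.*

*Proof.* By Proposition 3.3, $n_+(H_s-t-\eta)=O(\log^2n)$ for all $s$. Each of the corresponding symplectic eigenvalues is at least $\eta$. This proves the first claim.

Let $u$ be the top eigenvector of $\mathrm iJ_{2n}+W$, with a uniformly random phase. We use the bound $\lambda_1\le\Lambda+o(1)$ of Proposition 3.3 twice. Testing the matrices $\Xi_\pm$ of Proposition 3.4 on $u$, and letting $\delta\to0$, gives $u^*\mathrm iJ_{2n}u\to a$. Testing (4.11) with $H'=\overline H$ and $A=I$ on $(u,e^{\mathrm i\varphi}\overline u)/\sqrt2$, and letting $y\to0$, gives $u^\top u\to0$.

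Let $u_j^\pm$ be the coordinates of $u$ in mode $j$, along mutually conjugate eigenvectors of $\mathrm iJ_2$ for the eigenvalues $\pm1$. The Gram matrix of the pair $(u^+,\overline{u^-})$ then tends to $\operatorname{diag}(\frac{1+a}2,\frac{1-a}2)$. By ortho-symplectic invariance [LNS24, Proposition 3.1], the law of this pair is invariant under $\mathsf U(n)$.

The pair can thus be coupled, up to $o(1)$ in norm, with two independent complex Gaussian vectors having these expected squared norms. If $\xi,\xi'$ are independent standard exponential variables, the law of large numbers gives
$$\sum_j\big||u_j^+|^2-|u_j^-|^2\big|\longrightarrow\mathbb E\Big|\frac{1+a}2\xi-\frac{1-a}2\xi'\Big|=\frac{1+a^2}2 .$$
Choose $s_j=\operatorname{sign}(|u_j^+|^2-|u_j^-|^2)$. Then $u^*(D_s-S)u\to\frac{1+a^2}2-a=\frac{(1-a)^2}2$, and Theorem A applies. ∎
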